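\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corrol}[theo]{Corollary}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathcal{Y}}

\title{Multiple Operator-valued Kernel Learning without Compactness:\\
Convergence for Arbitrary Families of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple kernel learning with an $\ell_r$ constraint is commonly solved by alternating a regression step with a closed-form update of the weights. Kadri, Rakotomamonjy, Bach and Preux stated that this algorithm converges for the square loss and finitely many compact operator-valued kernels. We prove convergence for every $r\geq1$, every smooth convex loss and every measurable family of kernels, possibly uncountable, whose admissible combinations are bounded. The algorithm is not modified, and neither the operators nor the index set need be compact. The dual variables converge in norm, as do the primal variables when $r>1$. The limiting value is optimal among the kernels whose weight never becomes exactly zero, a restriction that is necessary even for two kernels of rank one. For finite families and for Lipschitz families of injective kernels, the objective converges at the rate $(2/(r+1))^{2t}$ when $r>1$. For the Lipschitz families it converges at the rate $(\log t)/t$ when $r=1$. Both rates are sharp.

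\medskip
\noindent\textbf{Keywords:} operator-valued kernels, infinite kernel learning, block-coordinate descent, iteratively reweighted least squares.
\end{abstract}

\section{Introduction}

Operator-valued kernels extend kernel methods to problems whose outputs are vectors or functions~\cite{MP05}. Such a kernel encodes both a similarity between inputs and a structure on the outputs, so it is hard to choose by hand. Kadri, Rakotomamonjy, Bach and Preux~\cite{KRBP} proposed to learn it as a combination of $M$ given kernels under an $\ell_r$ constraint. They solve this multiple operator-valued kernel learning (MovKL) problem by block-coordinate descent, and their main theorem states that the iterates converge to a minimizer when the kernels take compact values.

In this paper we determine what happens without compactness. Two kinds of compactness are involved. The first is that of the operators, which in infinite dimension excludes the identity and multiplication operators used in the experiments of~\cite{KRBP}. The second is that of the set of weights, which comes from $M$ being finite. It is lost when one learns a distribution of bandwidths, as with the continuous families of~\cite{AMP05,MP07}, or the whole spectrum of an output operator. This second loss is the serious one. A solution of the problem restricted to any subfamily is a fixed point of the algorithm. An infinite family can therefore have a continuum of suboptimal fixed points, and the decrease of the objective does not by itself prevent the iterates from drifting among them forever.

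The algorithm has been studied under several names. For finitely many scalar kernels with positive definite Gram matrices and $r>1$, convergence is due to Kloft et al.~\cite{Kloft}. For $r=1$ and the square loss, the update is the multiplicative algorithm of optimal design with exponent $1/2$. Yu~\cite{Yu} proved that its limit points are optimal on a finite design space, under conditions that keep the weights positive. Chu and Li~\cite{ChuLi} recently obtained rates for multiplicative methods on a finite-dimensional simplex, for log-homogeneous objectives with nonvanishing partial derivatives that satisfy a second-order condition. The algorithm is also a block form of iteratively reweighted least squares (IRLS). For finite-dimensional $\ell_p$ regression with $1<p<2$, the local convergence factor $2-p$ of IRLS is classical~\cite{Osborne}. Later global results, including those in function spaces, smooth or truncate the weights~\cite{DDFG,Beck,DFTW,KMS} or damp the update~\cite{SV}. On a compact manifold of parameters, Chizat~\cite{Chizat} proved the rate $(\log t)/t$ for a different method, entropic proximal gradient descent with a small enough step. We know of no earlier convergence theorem for the unmodified algorithm on a general infinite family.

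Our contributions are as follows:
\begin{itemize}
\item we formulate MovKL for a measurable family of kernels and a smooth convex loss, assuming only that the admissible combinations are bounded (Section~\ref{sec:PS});
\item we prove that block-coordinate descent converges in this setting for every $r\ge1$, identify the limit, and give a necessary and sufficient condition for its global optimality (Section~\ref{sec:alg});
\item we prove convergence rates for finite and for Lipschitz families, with no nondegeneracy assumption on the solution (Section~\ref{sec:rates});
\item we show by examples that the rates for $r>1$ and for Lipschitz families are sharp, and that the statement of~\cite{KRBP} needs a correction when a weight vanishes (Section~\ref{sec:Ex}).
\end{itemize}

\section{Problem Setting}
\label{sec:PS}

We first describe the families of kernels, then the learning problem, and finally the dual form of the regression step.

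\subsection{Notations and Preliminaries}

Let $\mathcal G_y$ be a separable real Hilbert space of outputs and let $x_1,\dots,x_n$ be the training inputs. We put $\Y=\mathcal G_y^n$ and write $|\cdot|$ for its norm. Let $(\Theta,\mu)$ be a $\sigma$-finite measure space. Integrals and $L^p$ norms refer to $\mu$ unless stated otherwise. We fix $1\le r<\infty$ and set
\[
p=\frac{2r}{r+1}\in[1,2),\qquad q=\frac{2r}{r-1}\in(2,\infty],\qquad \rho=\frac2{r+1}=2-p ,
\]
so that $1/p+1/q=1$. The admissible weights form the set
\[
\mathcal D=\{d\in L^r(\mu): d\ge0,\ \|d\|_r\le1\}.
\]

For each $\theta\in\Theta$, let $K_\theta$ be a positive definite kernel with values in the bounded operators on $\mathcal G_y$, and let $\mathcal F_\theta$ be its reproducing kernel Hilbert space. The block kernel matrix $\K_\theta=[K_\theta(x_i,x_j)]_{i,j}$ is a bounded positive semidefinite operator on $\Y$.

\begin{de}[bounded family]
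The family is bounded if $\theta\mapsto\K_\theta a$ is measurable for each $a\in\Y$ and there is $\kappa<\infty$ such that
\[
\int d_\theta\,\langle\K_\theta a,a\rangle\le\kappa^2|a|^2\qquad(d\in\mathcal D,\ a\in\Y).
\]
\end{de}

This says that the combined matrices $\K_d=\int d_\theta\K_\theta$ have norm at most $\kappa^2$. Every finite family, with counting measure, is bounded. So is the family of Gaussian kernels of all bandwidths times the identity operator, for any probability measure $\mu$. So is the family $K_j=G\,P_j$, $j\in\mathbb N$, with counting measure, where $G$ is a scalar kernel and $P_j$ projects on the $j$th vector of an orthonormal basis.

Only functions in the closed span of the $K_\theta(\cdot,x_i)a_i$ matter, since the orthogonal complement of this span vanishes at the training inputs. The map $\sum_iK_\theta(\cdot,x_i)a_i\mapsto\K_\theta^{1/2}a$ identifies the span isometrically with the closure of the range of $\K_\theta^{1/2}$. We therefore represent a function by a vector $f_\theta\in\Y$, and its values on the sample are $\K_\theta^{1/2}f_\theta$. By the duality between $L^r$ and $L^{q/2}$, boundedness means that $\theta\mapsto\K_\theta^{1/2}a$ has $L^q$ norm at most $\kappa|a|$. Hence the weak integral
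\[
Af=\int\K_\theta^{1/2}f_\theta
\]
defines an operator $A:L^p(\mu;\Y)\to\Y$ of norm at most $\kappa$, with $(A^*a)_\theta=\K_\theta^{1/2}a$.

\subsection{MovKL with a Family of Kernels}

Let $L:\Y\to[0,\infty)$ be convex, with a $(1/\lambda)$-Lipschitz gradient. The MovKL problem is to minimize
\[
R(f,d)=L(Af)+\frac12\int\frac{|f_\theta|^2}{d_\theta}
\]
over $f\in L^p(\mu;\Y)$ and $d\in\mathcal D$, where $0/0=0$ and $x/0=\infty$ for $x>0$. The problem of~\cite{KRBP} is the case $\Theta=\{1,\dots,M\}$ and $L(w)=|y-w|^2/(2\lambda)$. H\"older's inequality gives
\begin{equation}\label{holder}
\|f\|_p^2\le\int|f_\theta|^2/d_\theta\qquad(d\in\mathcal D),
\end{equation}
with equality, when $f\ne0$, at $d(f)_\theta=(|f_\theta|/\|f\|_p)^\rho$. The problem thus amounts to minimizing
\[
S(f)=\min_{d\in\mathcal D}R(f,d)=L(Af)+\tfrac12\|f\|_p^2 .
\]
We assume throughout that $A^*\nabla L(0)\neq0$. Otherwise $f=0$ is the solution, and the first regression step finds it.

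\subsection{The Regression Step in Dual Variables}

Fix $d\in\mathcal D$ and substitute $f=\sqrt d\,g$. The function $g\mapsto L(A(\sqrt d\,g))+\frac12\|g\|_2^2$ is differentiable and $1$-strongly convex on $L^2(\mu;\Y)$. Hence $R(\cdot,d)$ has a unique minimizer $f$, which is characterized by
\begin{equation}\label{dual}
f_\theta=d_\theta\K_\theta^{1/2}\alpha,\qquad\alpha=-\nabla L(Af),
\end{equation}
and satisfies
\begin{equation}\label{strong}
R(f',d)-R(f,d)\ge\frac12\int|f'_\theta-f_\theta|^2/d_\theta\qquad\text{for all }f'.
\end{equation}
For the square loss, \eqref{dual} is the linear system $(\K_d+\lambda I)\alpha=y$.

\section{Solving the MovKL Problem}

We now state the results. Their proofs are given in the Appendix.

\subsection{Block-coordinate descent algorithm}
\label{sec:alg}

We study the algorithm of~\cite{Kloft,KRBP}, with exact regression steps and no stopping test.

\begin{center}
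\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\quad $L^r$-norm MovKL\\
\hline
choose $d^0\in\mathcal D$ with $d^0_\theta>0$ for all $\theta$\\
\textbf{for} $t=0,1,2,\dots$ \textbf{do}\\
\quad $(f^t,\alpha^t)\longleftarrow$ solution of \eqref{dual} with $d=d^t$\\
\quad $d^{t+1}_\theta\longleftarrow(|f^t_\theta|/\|f^t\|_p)^{2/(r+1)}$\\
\textbf{end for}\\
\hline
\end{tabular}
\end{center}

A weight that becomes zero remains zero. The surviving kernels are indexed by
\[
E=\{\theta:d_\theta^t>0\text{ for all }t\}=\{\theta:\K_\theta\alpha^t\ne0\text{ for all }t\},
\]
and we put $S_E=\inf\{S(f):f=0\text{ outside }E\}$.

\begin{theo}[convergence]\label{th:main}
For every bounded family and every $1\le r<\infty$, the iterates of Algorithm~1 have the following properties.
\begin{enumerate}[i.]
\item $\alpha^t$ converges in norm to some $\alpha^*\in\Y$, $\|f^t\|_p$ converges to some $N_*>0$, and $S(f^t)$ decreases to $S_E$.
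\item If $r>1$, then $f^t$ converges in $L^p$ norm to a function $f^*$ that vanishes outside $E$ and satisfies $S(f^*)=S_E$. Moreover $d^t\to d(f^*)$ in $L^r$ norm.
\item $S_E=\inf S$ if and only if $\|A^*\alpha^*\|_q\le N_*$.
\end{enumerate}
\end{theo}

For the square loss, part i says in particular that the fitted values $Af^t=y-\lambda\alpha^t$ converge in norm.

\begin{corrol}\label{cor}
We have $S(f^t)\to\inf S$, and for $r>1$ the iterates converge in norm to the unique minimizer of $S$, in each of the following cases:
\begin{enumerate}[i.]
\item every $\K_\theta$ is injective;
\item $\Theta$ is a connected open subset of $\mathbb R^D$, $\mu$ is absolutely continuous, and $\theta\mapsto\langle\K_\theta a,a\rangle$ is real analytic for each $a\in\Y$.
\end{enumerate}
\end{corrol}

The first case covers Gaussian kernels at distinct inputs multiplied by injective positive operators, such as the identity.

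The proof of Theorem~\ref{th:main} shows directly that $(\alpha^t)$ is a Cauchy sequence. The decrease of the objective gives only $\sum_t|\alpha^{t+1}-\alpha^t|^2<\infty$, so we compare iterates that are far apart in time. For $r>1$, the error in this comparison is of order $q>2$ in the oscillation of the trajectory, and a chaining argument absorbs it. For $r=1$, the error is quadratic, like the quantity to be estimated. We show that it is controlled by the fluctuations on much shorter time windows, and conclude by induction on the length of the window.

\subsection{Convergence rates}
\label{sec:rates}

No rate holds in the generality of Theorem~\ref{th:main} (see Example~3). We consider two cases.

\medskip
\noindent\textbf{Case 1: finite families.} $\Theta$ is finite and $\mu$ is counting measure. The kernels are arbitrary.

\medskip
\noindent\textbf{Case 2: Lipschitz families.} $\Theta=[0,1]^D$, $\mu$ is Lebesgue measure and $d^0=1$. The map $\theta\mapsto\K_\theta$ is Lipschitz in operator norm and each $\K_\theta$ is injective, so that $S_E=\inf S$. The inverses $\K_\theta^{-1}$ need not be bounded.

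\begin{theo}[rates]\label{th:rates}
Let $\gamma_t=S(f^t)-S_E$.
\begin{enumerate}[i.]
\item If $r>1$, then in both cases $\|f^t-f^*\|_p=O(\rho^t)$ and $\gamma_t=O(\rho^{2t})$, where $\rho=2/(r+1)$.
\item If $r=1$, then $\gamma_t=O((\log t)/t)$ in Case~2. In Case~1, $\gamma_t=o(1/t)$ and $(f^t,d^t)$ converges in norm, even when minimizers are not unique.
\end{enumerate}
\end{theo}

These rates are asymptotic: the implied constants depend on the problem and on $d^0$. The factor $\rho$ depends only on $r$. Part i does not require $L$ to be twice differentiable, and in Case~1 it allows blocks of $f^*$ to vanish.

\section{Examples}
\label{sec:Ex}

In all the examples $n=1$ and $L(w)=\frac12|y-w|^2$.

\medskip
\noindent\textbf{Example 1: the set $E$ is needed.} Take $\Y=\mathbb R^2$, $y=(2,1)$, $d^0=(\frac12,\frac12)$ and
\[
\K_1=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
\K_2=9\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
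\]
Then $\alpha^0=(1,1)$ and $\K_2\alpha^0=0$. For every $r$ and all $t\ge1$ we get $d^t=(1,0)$ and $\alpha^t=(\frac23,1)$. Here $N_*^2=\frac89$, whereas $\langle\K_2\alpha^*,\alpha^*\rangle=1$. By Theorem~\ref{th:main}.iii the limit is not optimal. Compactness of the kernels therefore does not guarantee convergence to a minimizer from the uniform initialization of~\cite{KRBP}. (The linear system is written there with $2y$ in place of $y$, which does not change the weights.) The same mechanism is known to make IRLS fail for basis pursuit~\cite{SV}.

\medskip
In the remaining examples $\Y=\mathbb R$, $y=1$ and $\K_\theta=e^{-2\phi(\theta)}$. Then $E=\Theta$ and $d^{t+1}\propto(d^te^{-\phi})^\rho$.

\medskip
\noindent\textbf{Example 2: the factor $\rho$ is sharp.} Let $r>1$, $\Theta=\{1,2\}$, $\phi(1)\ne\phi(2)$ and $d^0_1=d^0_2$. Then $\log(|f^t_1|/|f^t_2|)$ differs from its finite limit by a fixed nonzero multiple of $\rho^t$. Hence $\|f^t-f^*\|_p\ge c\rho^t$ for some $c>0$. Since $\|\cdot\|_p^2$ is strongly convex on $\mathbb R^2$, also $\gamma_t\ge c'\rho^{2t}$ for some $c'>0$.

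\medskip
\noindent\textbf{Example 3: there is no general rate.} Let $r>1$, $\Theta=(0,1)$ with Lebesgue measure, and $\phi=0$. Given $\frac12\ge\varepsilon_t\downarrow0$, choose $0<d^0\le1$ equal to $1$ on $[\frac12,1)$ and at most $\exp(-2\rho^{-t})$ on $(0,\varepsilon_t)$ for each $t$. Then $d^t\propto(d^0)^{\rho^t}$ tends to $1$, but $d^t\le2e^{-2}<\frac12$ on $(0,\varepsilon_t)$. So $\|d^t-1\|_r\ge\frac12\varepsilon_t^{1/r}$.

\medskip
\noindent\textbf{Example 4: the rate $(\log t)/t$ is sharp.} Let $r=1$, $\Theta=[0,1]$ and $d^0=1$, so that $d^t\propto e^{-t\phi}$. Put $a_j=2^{-4^j}$ for $j\ge0$. Let $\phi=a_j^2$ on $[a_j^2,a_j]$, affine between these intervals, with $\phi(0)=0$ and $\phi=\frac14$ on $[\frac12,1]$. This function is nondecreasing and Lipschitz, so we are in Case~2.

The infimum of $S$ is $\frac14$. It is approached by concentrating $f$ near $0$ and is not attained. In particular, Theorem~\ref{th:main}.ii does not extend to $r=1$. With $\beta_t=\int d^te^{-\phi}$ we have $|Af^{t-1}|=\beta_t\|f^{t-1}\|_1$, so
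\[
\gamma_{t-1}\ge\frac1{2(1+\beta_t^2)}-\frac14\ge c\int\phi\,d^t .
\]
Take $t=\lfloor a_j^{-2}\log(1/a_j)\rfloor$. The integral of $e^{-t\phi}$ is at most $a_j^2$ on $[0,a_j^2]$ and at least $a_j^2/2$ on $[a_j^2,a_j]$. Thus $d^t$ gives mass at least $\frac13$ to $\{\phi\ge a_j^2\}$, and $\gamma_{t-1}\ge c'(\log t)/t$ along this sequence of times.

\section{Conclusion}

Block-coordinate descent for MovKL converges for every bounded family of kernels, and the only obstruction to optimality is a weight that becomes exactly zero. Our proofs use the Lipschitz continuity of $\nabla L$. We do not know whether Theorem~\ref{th:main} has an analogue for infinite families with the hinge loss or with exact interpolation. Inexact regression steps, such as the inner Gauss--Seidel iterations of~\cite{KRBP}, also remain to be studied in this setting.

\section*{Appendix}
\appendix

\section{Basic Estimates}

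The letters $c$ and $C$ denote positive constants that may depend on the problem and on $d^0$, but not on time indices. We write
\[
S_t=S(f^t),\quad N_t=\|f^t\|_p,\quad
u_t(\theta)=\frac{|f_\theta^t|}{N_t},\quad
z_t(\theta)=\frac{|\K_\theta^{1/2}\alpha^t|}{N_t},
\]
and $\xi_t=(\sqrt\lambda\,\alpha^t,N_t)$, an element of the Hilbert space $\Y\times\mathbb R$. The proof of Lemma~\ref{lem:basic} shows that $N_t>0$, so all these quantities and the iterates themselves are well defined. The algorithm gives
\begin{equation}\label{rec}
\int u_t^p=1,\qquad u_t=d^tz_t,\qquad d^{t+1}=u_t^\rho ,
\end{equation}
and, for $t\ge1$,
\begin{equation}\label{descent}
S_t\le R(f^t,d^t)\le R(f^{t-1},d^t)=S_{t-1}.
\end{equation}
Let $S_\infty=\lim S_t$, and let $e_t=(u_t-u_{t-1})^2/d^t$ for $t\ge1$.

\begin{lem}\label{lem:basic}
\begin{enumerate}[i.]
\item For all $s,t\ge0$ we have $c\le N_t\le C$, $\|z_t\|_q\le C$ and $\|z_s-z_t\|_q\le C|\xi_s-\xi_t|$.
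\item For $t\ge1$, each of $|\xi_t-\xi_{t-1}|^2$, $\int e_t$ and $\int u_tz_t-1$ lies between $0$ and $C(S_{t-1}-S_t)$.
\item For all $s,t\ge0$,
\begin{equation}\label{key}
N_sN_t\Big(\int u_tz_s-1\Big)\ge\tfrac12|\xi_s-\xi_t|^2+S_s-S_t .
\end{equation}
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} i. Since $d^0>0$ and $A^*\nabla L(0)\ne0$, \eqref{dual} shows that $f^0\neq0$. Hence $S_0\le R(f^0,d^0)<R(0,d^0)=L(0)$. By convexity,
\[
S_0\ge L(Af^t)\ge L(0)-\kappa|\nabla L(0)|N_t ,
\]
which bounds $N_t$ from below, inductively in $t$. Also $N_t^2\le2S_0$, so $\alpha^t=-\nabla L(Af^t)$ is bounded. The bounds on $z_t$ follow from $\|A^*a\|_q\le\kappa|a|$, applied to $a=\alpha^t/N_t$ and to $a=\alpha^s/N_s-\alpha^t/N_t$.

ii. By \eqref{holder}, \eqref{strong} and \eqref{descent},
\[
\|f^t-f^{t-1}\|_p^2\le\int|f^t-f^{t-1}|^2/d^t\le2(S_{t-1}-S_t).
\]
This bounds $|\xi_t-\xi_{t-1}|^2$, because $\nabla L$ is Lipschitz. It also bounds $\int e_t$, because
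\[
N_t(u_t-u_{t-1})=|f^t|-|f^{t-1}|+(N_{t-1}-N_t)u_{t-1}
\quad\text{and}\quad\int u_{t-1}^2/d^t=1 .
\]
Finally, for all $t\ge0$,
\begin{equation}\label{pair}
\langle\alpha^t,Af^t\rangle=N_t^2\int u_tz_t=\int|f^t|^2/d^t\ge N_t^2 .
\end{equation}
The excess over $N_t^2$ equals $2(R(f^t,d^t)-S_t)$, which is at most $2(S_{t-1}-S_t)$ for $t\ge1$.

iii. A convex function with $(1/\lambda)$-Lipschitz gradient satisfies the standard inequality
\begin{equation}\label{coco}
L(w')\ge L(w)+\langle\nabla L(w),w'-w\rangle+\tfrac\lambda2|\nabla L(w')-\nabla L(w)|^2 .
\end{equation}
Take $w=Af^s$ and $w'=Af^t$. With Cauchy--Schwarz and \eqref{pair}, this gives
\[
N_sN_t\int u_tz_s\ge\langle\alpha^s,Af^t\rangle\ge N_s^2+L(Af^s)-L(Af^t)+\tfrac\lambda2|\alpha^s-\alpha^t|^2 .
\]
Substituting $L(Af^j)=S_j-N_j^2/2$ for $j=s,t$ yields \eqref{key}. \hfill$\square$

\section{Convergence of Algorithm 1}

We prove that $(\xi_t)$ converges, first for $r>1$ and then for $r=1$, and afterwards identify the limit. We denote the limit by $\xi_*=(\sqrt\lambda\,\alpha^*,N_*)$. Once it is known to exist, $z_t(\theta)$ converges for every $\theta$ to $z_*(\theta)=|\K_\theta^{1/2}\alpha^*|/N_*$.

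\subsection{The case $r>1$}

We need a classical maximal inequality of Kolmogorov type (see~\cite{Moricz}), whose short proof we include.

\begin{lem}\label{lem:chain}
Let $2<q<\infty$ and $\tau_0\le\dots\le\tau_J$. Suppose that $g_0,\dots,g_J\in L^q$ satisfy $\|g_j-g_i\|_q\le(\tau_j-\tau_i)^{1/2}$ for $i<j$. Then $\|\max_i|g_i-g_0|\|_q\le C_q(\tau_J-\tau_0)^{1/2}$, where $C_q$ depends only on $q$.
\end{lem}

\noindent\textit{Proof.} We may assume that $\tau=\tau_J-\tau_0>0$. At level $l$, partition $[\tau_0,\tau_J]$ dyadically into $2^l$ cells, and let $i_l$ be the first index for which $\tau_{i_l}$ lies in the cell of $\tau_i$. Then $i_0=0$, and $g_{i_l}=g_i$ almost everywhere for large $l$. As $i$ varies there are at most $2^l$ differences $g_{i_l}-g_{i_{l-1}}$, each of norm at most $(2^{1-l}\tau)^{1/2}$. The required norm is therefore at most $\sum_{l\ge1}2^{l/q}(2^{1-l}\tau)^{1/2}$, and this series converges. \hfill$\square$

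\medskip
Put $v_t=u_t^{p-1}$. Then $u_t=v_t^{q-1}$, $u_t^p=v_t^q$ and $d^{t+1}=v_t^{q-2}$. By \eqref{rec},
\begin{equation}\label{geo}
v_t=v_{t-1}^\rho z_t^{1-\rho},\qquad e_t=v_{t-1}^{q-2}(z_t-v_{t-1})^2 .
\end{equation}
In particular, $v_t$ lies between $v_{t-1}$ and $z_t$.

\begin{prop}\label{prop:holder}
There is $t_0$ such that $|\xi_s-\xi_t|^2\le C(S_t-S_s)$ whenever $t_0\le t<s$.
\end{prop}

\noindent\textit{Proof.} For $t<s$, define the functions $\omega=\max_{t<i\le s}|z_i-z_s|$ and
\[
F=(u_t-u_s)z_s-\frac{u_t^p-u_s^p}{p}=(q-1)\int_{v_s}^{v_t}(z_s-w)w^{q-2}\,dw .
\]
We claim that $F\le C(e_s+\omega^q)$ pointwise. The integral is largest when its upper limit is $z_s$, so
\[
F\le(q-1)\max(v_s,z_s)^{q-2}(z_s-v_s)^2 .
\]
There are three cases.
\begin{itemize}
\item If $z_s\le2v_{s-1}$, this bound is at most $(q-1)2^{q-2}e_s$.
\item If $2v_{s-1}<z_s\le2\omega$, it is at most $(q-1)(2\omega)^q$.
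\item Otherwise $z_s>2v_{s-1}$ and $z_s>2\omega$. Then $z_i>z_s/2$ for $t<i\le s$, and \eqref{geo} gives $v_{s-1}\ge\min(v_t,z_s/2)$. As $v_{s-1}<z_s/2$, it follows that $v_t\le v_{s-1}\le v_s\le z_s$. Hence $F\le0$.
\end{itemize}
This proves the claim. Now $\int F=\int u_tz_s-\int u_sz_s$, so Lemma~\ref{lem:basic} gives a constant $C_1$ such that
\begin{equation}\label{boot}
|\xi_s-\xi_t|^2\le C_1\big(S_t-S_s+\|\omega\|_q^q\big).
\end{equation}

We prove the proposition with constant $2C_1$ by induction on $s-t$. If $s=t+1$, then $\omega=0$. In general, the induction hypothesis applies to all pairs of indices in $(t,s]$. Lemma~\ref{lem:basic}.i and Lemma~\ref{lem:chain}, with $\tau_i$ a constant multiple of $-S_i$, then give
\[
\|\omega\|_q^q\le C_2(S_t-S_s)^{q/2},
\]
where $C_2$ does not depend on $t_0$. Since $q>2$, we can choose $t_0$ at the outset so that $C_2(S_{t_0}-S_\infty)^{q/2-1}\le1$. Then \eqref{boot} closes the induction. \hfill$\square$

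\medskip
Thus $(\xi_t)$ is a Cauchy sequence. On $E$, all the $v_t$ and $z_t$ are positive, and taking logarithms in \eqref{geo} shows that $v_t\to z_*$, including where $z_*=0$. At each point outside $E$, $v_t$ is eventually zero. Therefore $f^t$ converges pointwise to
\[
f_\theta^*=1_E(\theta)\,z_*(\theta)^{q-2}\,\K_\theta^{1/2}\alpha^* .
\]
By Proposition~\ref{prop:holder}, Lemma~\ref{lem:chain} and monotone convergence, $\sup_{s\ge t_0}z_s\in L^q$. For $t\ge t_0$ we have $v_t\le\max(v_{t_0},\sup_{s\ge t_0}z_s)$ and $|f^t|^p=N_t^pv_t^q$. Dominated convergence gives $f^t\to f^*$ in $L^p$, and $\|1_Ez_*\|_q=1$. Finally $d^t\to d(f^*)$ in $L^r$, because $|a^\rho-b^\rho|^r\le|a-b|^p$ for $a,b\ge0$.

\subsection{The case $r=1$}

Now $q=\infty$, each $u_t$ is a probability density, and
\[
u_t=u_{t-1}z_t,\qquad e_t=u_{t-1}(z_t-1)^2 .
\]
Inequality \eqref{key} bounds sums of the $z_s$ from below, while conservation of mass controls their products. The next lemma relates the two, with a loss that involves only the variances inside short blocks.

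\begin{lem}\label{lem:blocks}
Let $k\ge1$ and $m\ge12k$ be integers, and let $b_1,\dots,b_{km}$ be real numbers with $|b_s|\le1/(12k^2)$. Cut them into $k$ consecutive blocks of length $m$. Let $g_i$ be the mean of $b_s$ over the $i$th block, and let $\sigma_i^2$ be the mean of $(b_s-g_i)^2$ over that block. Then
\[
\frac1m\sum_{j=1}^k\sum_{s=1}^{jm}(e^{b_s}-1)\le k\sum_{i=1}^k\sigma_i^2+\frac1m\sum_{j=1}^k\big(e^{b_1+\dots+b_{jm}}-1\big).
\]
\end{lem}

\noindent\textit{Proof.} Let $G_j=g_1+\dots+g_j$. Then $|G_j|\le1/(12k)$ and $\sum_ig_i^2\le4\sum_jG_j^2$. Since $e^b-1\le b+b^2$ for $|b|\le1$, the left side is at most
\[
\sum_jG_j+k\sum_i(g_i^2+\sigma_i^2)\le\sum_j(G_j+4kG_j^2)+k\sum_i\sigma_i^2 .
\]
We have $e^x-1\ge x+x^2/3$ for $|x|\le1$, and $a\mapsto(e^{aG}-1)/a$ is nondecreasing on $(0,\infty)$ for every real $G$. Hence
\[
G_j+4kG_j^2\le\frac{e^{12kG_j}-1}{12k}\le\frac{e^{mG_j}-1}{m}.
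\]
As $mG_j=b_1+\dots+b_{jm}$, the lemma follows. \hfill$\square$

\medskip
For integers $t\ge0$ and $T\ge1$, set
\[
W(t,T)=\frac1T\sum_{s=t+1}^{t+T}|\xi_s-\xi_t|^2 .
\]
We call an interval of times \emph{$\varepsilon$-small} if $|\xi_i-\xi_j|\le\varepsilon$ for all $i,j$ in it.

\begin{prop}\label{prop:W}
There are $\varepsilon>0$, $B>0$ and an integer $H\ge1$ such that
\[
W(t,T)\le B\,(S_t-S_{t+HT})
\]
whenever $[t,t+HT]$ is $\varepsilon$-small.
\end{prop}

\noindent\textit{Proof.} Let $k=2h$, where the integer $h\ge2$ will be fixed below. In this proof only the constants written $C_h$ depend on $h$. Put $\delta=1/(48k^2)$. By Lemma~\ref{lem:basic}.i there is $\varepsilon>0$ such that $|\xi_i-\xi_j|\le\varepsilon$ implies $\|z_i-z_j\|_\infty\le\delta$.

\emph{From one scale to the next.} Suppose that $m\ge12k$ and that $[t,t+km]$ is $\varepsilon$-small. Let $\Gamma=\{|z_{t+1}-1|\le\delta\}$. By Lemma~\ref{lem:basic}.ii,
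\begin{equation}\label{bad}
\int_{\Gamma^c}u_t\le\delta^{-2}\int e_{t+1}\le C_h(S_t-S_{t+1}).
\end{equation}
Almost everywhere on $\Gamma$, for $t\le s\le t+km$, we have $|z_s-1|\le2\delta$ and hence $|\log z_s|\le1/(12k^2)$. We may therefore apply Lemma~\ref{lem:blocks} to $b_s=\log z_{t+s}$. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so the variances satisfy $\sigma_{i+1}^2\le CW(t+im,m)$.

Multiply the inequality of the lemma by $u_t$ and integrate over $\Gamma$. The exponential terms become
\[
\int_\Gamma(u_{t+jm}-u_t)\le1-\int_\Gamma u_t=\int_{\Gamma^c}u_t .
\]
On $\Gamma^c$, the left side of the lemma, written in terms of the $z_s$, is at most $Ck^2$. With \eqref{bad} we obtain
\[
\frac1m\sum_{j=1}^k\sum_{s=t+1}^{t+jm}\Big(\int u_tz_s-1\Big)\le Ck\sum_{i=0}^{k-1}W(t+im,m)+C_h(S_t-S_{t+1}).
\]
By \eqref{key}, $\int u_tz_s-1\ge c|\xi_s-\xi_t|^2-C(S_t-S_s)$ for $s>t$. Keeping only the squares with $j>h$ and $s\le t+hm$, we see that the left side is at least $ch^2W(t,hm)-Ck^2(S_t-S_{t+km})$. Thus
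\begin{equation}\label{scale}
W(t,hm)\le\frac{C_3}{h}\sum_{i=0}^{2h-1}W(t+im,m)+C_h(S_t-S_{t+2hm}),
\end{equation}
where $C_3$ does not depend on $h$. We now fix $h\ge\max(2,6C_3)$, which also fixes $\varepsilon$.

\emph{Induction on the scale.} Let $T_j=24h^{j+1}$ for $j\ge0$. We show that, for a suitable $B_0\ge2C_h$,
\[
W(t,T_j)\le B_0(S_t-S_{t+3T_j})\quad\text{whenever $[t,t+3T_j]$ is $\varepsilon$-small.}
\]
For $j=0$, Lemma~\ref{lem:basic}.ii and Cauchy--Schwarz give $W(t,T_0)\le CT_0(S_t-S_{t+T_0})$, which determines $B_0$. To pass from $j$ to $j+1$, use \eqref{scale} with $m=T_j\ge12k$. For $0\le i<2h$, the interval $[t+im,t+(i+3)m]$ lies in $[t,t+3hm]$, and each time step belongs to at most three of these intervals. Therefore
\[
W(t,hm)\le\Big(\frac{3C_3B_0}{h}+C_h\Big)(S_t-S_{t+3hm})\le B_0(S_t-S_{t+3hm}).
\]

For an arbitrary $T\ge1$, the smallest $T_j\ge T$ is at most $24hT$, and so $W(t,T)\le24hW(t,T_j)$. The proposition follows with $H=72h$ and $B=24hB_0$. \hfill$\square$

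\begin{prop}
The sequence $(\xi_t)$ converges.
\end{prop}

\noindent\textit{Proof.} Suppose it does not. Then there is $0<\eta\le\varepsilon/(8H)$ such that for every $t$ some $s>t$ satisfies $|\xi_s-\xi_t|>\eta$. Choose $t_0$ so large that $6B(S_{t_0}-S_\infty)<\eta^2$ and $|\xi_{s+1}-\xi_s|\le\eta$ for all $s\ge t_0$. Let $t_{i+1}$ be the first $s>t_i$ with $|\xi_s-\xi_{t_i}|>\eta$. Then $|\xi_s-\xi_{t_i}|\le2\eta$ on $[t_i,t_{i+1}]$.

Choose $i$ for which the positive integer $T=t_{i+1}-t_i$ is smallest, and put $t=t_i$. By minimality, $[t,t+2HT]\subset[t_i,t_{i+2H}]$. On this interval $|\xi_s-\xi_t|\le4H\eta$, so it is $\varepsilon$-small. Proposition~\ref{prop:W} therefore applies to both $W(t,2T)$ and $W(t+T,T)$, and
\begin{align*}
\eta^2<|\xi_{t+T}-\xi_t|^2
&\le\frac2T\sum_{s=t+T+1}^{t+2T}\big(|\xi_s-\xi_t|^2+|\xi_s-\xi_{t+T}|^2\big)\\
&\le4W(t,2T)+2W(t+T,T)\le6B(S_{t_0}-S_\infty).
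\end{align*}
This contradicts the choice of $t_0$. \hfill$\square$

\medskip
At a point of $E$ where $z_*>1$, the product $u_t=d^0z_0\cdots z_t$ tends to infinity. Since $\int u_t=1$, Fatou's lemma shows that such points form a null set. Hence $\|1_Ez_*\|_\infty\le1$.

\subsection{Identification of the limit}

For every $r\ge1$ we now know that $\xi_t\to\xi_*$ and $\|1_Ez_*\|_q\le1$. Convexity of $L$ and \eqref{pair} give $L(Af)\ge S_t+\frac12N_t^2-\langle\alpha^t,Af\rangle$ for every $f$. In the limit,
\[
S(f)\ge S_\infty+\tfrac12N_*^2+\tfrac12\|f\|_p^2-N_*\int z_*|f| .
\]
If $f$ vanishes outside $E$, the last integral is at most $\|f\|_p$, so $S(f)\ge S_\infty$. Thus $S_E\ge S_\infty$. Likewise, if $\|z_*\|_q\le1$, then $\inf S=S_\infty$.

For the reverse inequality, we show that $\|1_{E^c}f^t\|_p\to0$. If $u_t(\theta)>0$ and $\theta\notin E$, there is a first $s>t$ with $z_s(\theta)=0$. For $r>1$, the assertion follows from $f^t\to f^*$. For $r=1$, take $t$ so large that $\|z_s-z_{t+1}\|_\infty\le\frac12$ for all $s>t$. Then $z_{t+1}\le\frac12$ almost everywhere on $E^c\cap\{u_t>0\}$, so $\int_{E^c}u_t\le4\int e_{t+1}\to0$. Since $S$ is Lipschitz on bounded sets, $S(1_Ef^t)\to S_\infty$ in both cases. Hence $S_E=S_\infty$. This proves parts i and ii of Theorem~\ref{th:main}, and sufficiency in part iii.

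Suppose now that $\|A^*\alpha^*\|_q>N_*$. Choose $g$ with $\|g\|_p=N_*$ and $\langle\alpha^*,Ag\rangle>N_*^2$. By \eqref{pair} and Lemma~\ref{lem:basic}.ii, $\langle\alpha^t,Af^t\rangle\to N_*^2$. For $0<\tau<1$, smoothness of $L$ and the triangle inequality give
\[
\limsup_{t\to\infty}S\big((1-\tau)f^t+\tau g\big)\le S_\infty-\tau\big(\langle\alpha^*,Ag\rangle-N_*^2\big)+C\tau^2 .
\]
For small $\tau$ this is less than $S_\infty$. Theorem~\ref{th:main} is proved. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor}.} Since $f^t\neq0$, we have $\alpha^t\ne0$, and $\theta\mapsto\langle\K_\theta\alpha^t,\alpha^t\rangle$ is not identically zero. Its zero set is empty in the first case and null in the second. So $\mu(E^c)=0$ and $S_E=\inf S$. For $r>1$, $S$ is strictly convex, which gives uniqueness. \hfill$\square$

\section{Rates of Convergence}

In Cases~1 and~2 the operators $\K_\theta$ are uniformly bounded, so
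\begin{equation}\label{unif}
\sup_\theta|z_s-z_t|\le C|\xi_s-\xi_t| ,
\end{equation}
and the same holds with $z_*,\xi_*$ in place of $z_s,\xi_s$. In both cases $u_t$ vanishes outside $E$ for all large $t$. By \eqref{pair}, $|\alpha^t|\ge N_t/\kappa$, so the compact set $\{\alpha^t:t\ge0\}\cup\{\alpha^*\}$ does not contain $0$. In Case~2, continuity and injectivity then give $c\le z_t(\theta)\le C$ for all $t$ and $\theta$, and the functions $\log z_t$ are Lipschitz uniformly in $t$. We write $\delta_t=|\xi_t-\xi_*|$.

\subsection{The case $r>1$}

Let $u_*=|f^*|/N_*$ and $P=\{u_*>0\}$, and let $\pi=u_*^p\mu$, a probability measure on $P$. We have $z_*=u_*^{p-1}$ on $P$ and $z_*=0$ on $E\setminus P$. In Case~2, $P=\Theta$. Put $\nu_t=\log(N_t/N_*)$ and, on $P$,
\[
\ell_t=\log(u_t/u_*),\qquad b_t=\log(z_t/z_*).
\]
These functions are bounded, and $\ell_t=\rho\ell_{t-1}+b_t$ by \eqref{rec}. All the estimates below are for large $t$. By \eqref{unif}, $\sup_P|b_t|+|\nu_t|\le C\delta_t$. Set
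\[
\chi_t=\sup_P|\ell_t|+\sup_{P^c}v_t ,
\]
where an empty supremum is $0$. By \eqref{geo}, $v_t\le\rho v_{t-1}+(1-\rho)z_t$, and hence
\begin{equation}\label{chi}
\chi_t\le\rho\chi_{t-1}+C\delta_t .
\end{equation}
In particular $\chi_t\to0$. Let $\bar\ell_t$ and $a_t^2$ be the mean and the variance of $\ell_t$ under $\pi$. The normalization of $u_t$ reads $\int e^{p\ell_t}d\pi=1-\int_{P^c}v_t^q$. It gives
\begin{equation}\label{mean}
|\bar\ell_t|\le C\big(\|\ell_t\|_{L^2(\pi)}^2+\chi_t^q\big)\le C\chi_t^2 .
\end{equation}

By continuity $\alpha^*=-\nabla L(Af^*)$, so adding two instances of \eqref{coco} yields
\[
\langle\alpha^t-\alpha^*,A(f^t-f^*)\rangle\le-\lambda|\alpha^t-\alpha^*|^2 .
\]
The vector $f_\theta^t$ is a nonnegative multiple of $\K_\theta^{1/2}\alpha^t$, and the same is true in the limit. By Cauchy--Schwarz, the left side is therefore at least
\[
\int(N_tz_t-N_*z_*)(N_tu_t-N_*u_*).
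\]
The integrand is nonnegative outside $P$. With $X=\nu_t+\ell_t$ and $Y=\rho\ell_{t-1}$, we obtain
\[
\int(e^{X-Y}-1)(e^X-1)\,d\pi+c|\alpha^t-\alpha^*|^2\le0 .
\]
Both $|X|$ and $|Y|$ are at most $C(\chi_{t-1}+\delta_t)$, and $X(X-Y)\ge\frac12(X^2-Y^2)$. Taylor expansion gives
\[
a_t^2+(\nu_t+\bar\ell_t)^2+c|\alpha^t-\alpha^*|^2\le\rho^2(a_{t-1}^2+\bar\ell_{t-1}^2)+C(\chi_{t-1}+\delta_t)^3 .
\]
By \eqref{chi} and \eqref{mean}, the terms containing $\bar\ell_t$ or $\bar\ell_{t-1}$ can be included in the cubic error. Absorbing $\delta_t^3$ on the left, we get
\begin{equation}\label{contract}
a_t^2+c_0\delta_t^2\le\rho^2a_{t-1}^2+C\chi_{t-1}^3
\end{equation}
for some $c_0>0$.

Choose $\rho<\sigma_1<\sigma<1$ with $\sigma^{\min(3,q)}<\rho^2$, which is possible because $q>2$. By \eqref{chi}, $\chi_t^2\le\sigma_1^2\chi_{t-1}^2+C_4\delta_t^2$ for some $C_4$. Let $V_t=a_t^2+(c_0/C_4)\chi_t^2$. Since $\chi_t\to0$, \eqref{contract} gives $V_t\le\sigma^2V_{t-1}$ for large $t$, so $\chi_t=O(\sigma^t)$. Now divide \eqref{contract} by $\rho^{2t}$. The error terms are summable, and therefore $a_t+\delta_t=O(\rho^t)$. The second bound in \eqref{mean} then gives $\|\ell_t\|_{L^2(\pi)}=O(\rho^t)$, and the first gives $\bar\ell_t=O(\rho^{2t})$.

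On $P$ we have $d^t=u_*^\rho e^{\rho\ell_{t-1}}$, so $|f^t-f^*|\le C(|\ell_{t-1}|+\delta_t)$. Moreover $\mu\le C\pi$ on $P$, and $p<2$. Outside $P$ we have $|f^t|\le C\chi_t^{q-1}=O(\rho^t)$. Hence $\|f^t-f^*\|_p=O(\rho^t)$. Finally, letting $t\to\infty$ in \eqref{key} gives
\[
\gamma_s\le N_sN_*\int(e^{b_s}-1)\,d\pi\le C\big(|\bar\ell_s-\rho\bar\ell_{s-1}|+\delta_s^2\big)=O(\rho^{2s}).
\]
This proves Theorem~\ref{th:rates}.i. \hfill$\square$

\subsection{The case $r=1$}

We use a logarithmic potential, as is usual for multiplicative algorithms~\cite{CT}. Its increments contain a quadratic error, which we control with Proposition~\ref{prop:W}.

Since $\Theta$ is compact, some subsequence $u_{t_j}\mu$ converges weakly to a probability measure $\pi$, whose support lies in $E$. From $\int u_t(z_{t+1}-1)^2\to0$ and \eqref{unif}, we see that $z_*=1$ on this support. In the rest of the proof, norms are those of $L^1(\pi)$, $L^2(\pi)$ and $L^\infty(\pi)$. On the support of $\pi$, the functions $b_s=\log z_s$ are uniformly bounded, and $\|b_s-b_{s'}\|_\infty\le C|\xi_s-\xi_{s'}|$.

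Let $s\to\infty$ in \eqref{key}. For large $t$ we have $\int u_tz_*\le1$, so $\delta_t^2\le2\gamma_t$, and therefore
\begin{equation}\label{binf}
\|b_t\|_\infty\le C\sqrt{\gamma_t}.
\end{equation}
Letting instead $t=t_j\to\infty$ in \eqref{key}, and using $z_s-1\le b_s+Cb_s^2$, we get
\begin{equation}\label{drift}
\int b_s\,d\pi\ge c\gamma_s-C\|b_s\|_2^2 .
\end{equation}

Let $Q_t=b_0+\dots+b_t=\log(u_t/d^0)$. In Case~1, $Q_t$ is bounded above. In Case~2, $\log u_t$ is $C(t+1)$-Lipschitz and $\int u_t=1$. Integrating over a ball of radius $1/(t+1)$ intersected with the cube shows that $u_t\le C(t+1)^D$. Thus $Q_t\le\Lambda_t$, where $\Lambda_t\ge1$ is a constant in Case~1 and equals $C\log(t+2)$ in Case~2. Define the nondecreasing sequences
\[
\Sigma_t=\sum_{s\le t}\|b_s\|_2^2,\qquad Z_t=\Lambda_t+\Sigma_t .
\]
Summing \eqref{drift} and using $|Q_t|\le2\Lambda_t-Q_t$, we obtain
\begin{equation}\label{Z}
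t\gamma_t\le\sum_{s\le t}\gamma_s\le CZ_t,\qquad\|Q_t\|_1\le CZ_t .
\end{equation}
It remains to prove that $Z_t=O(\Lambda_t)$.

Let $T$ be a large power of two and put $\zeta_T=\max(\gamma_T,1/T)\le1$. Let $k\le T$ be the largest power of two not exceeding $\zeta_T^{-1/4}$. Cut $(T,2T]$ into $k$ blocks of length $m=T/k$. For $0\le i<k$, the mean of $b_s$ over the $i$th block is $g_i=(Q_{T+(i+1)m}-Q_{T+im})/m$. By \eqref{binf} and \eqref{Z},
\[
m\|g_i\|_2^2\le\|g_i\|_\infty\,m\|g_i\|_1\le C\zeta_T^{1/2}Z_{2T}.
\]
The sum of $\|b_s-g_i\|_2^2$ over that block is at most $CmW(T+im,m)$. As $[T,\infty)$ is $\varepsilon$-small, Proposition~\ref{prop:W} gives $\sum_iW(T+im,m)\le BH\gamma_T$. Consequently
\begin{equation}\label{dyadic}
\Sigma_{2T}-\Sigma_T\le Ck\zeta_T^{1/2}Z_{2T}+\frac{CT\gamma_T}{k}\le C\zeta_T^{1/4}Z_{2T}.
\end{equation}

We have $\zeta_T\to0$ and $\Lambda_{2T}-\Lambda_T\le C$. So \eqref{dyadic} first gives $Z_{2T}\le\frac43Z_T+C$ for large $T$, whence $Z_T=O(\sqrt T)$. By \eqref{Z}, $\zeta_T=O(T^{-1/2})$, and so $\sum_j\zeta_{2^j}^{1/4}<\infty$. Summing \eqref{dyadic} from a large enough $j_0$ now gives $\Sigma_{2^J}\le\Sigma_{2^{j_0}}+\frac12Z_{2^J}$ for all $J\ge j_0$. Hence $Z_t=O(\Lambda_t)$.

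In Case~2, \eqref{Z} gives $\gamma_t=O((\log t)/t)$. In Case~1, the nonincreasing sequence $(\gamma_t)$ is summable, so $\gamma_t=o(1/t)$. In that case, consider also the relative entropy $\sum_\theta\pi_\theta\log(\pi_\theta/u_t(\theta))$. By \eqref{drift}, it increases at step $t$ by at most $C\|b_t\|_2^2$, and these bounds are summable. It is nonnegative and tends to zero along $(t_j)$, so it tends to zero. Thus $d^{t+1}=u_t\to\pi$ and $f_\theta^t\to\pi_\theta\K_\theta^{1/2}\alpha^*$. This proves Theorem~\ref{th:rates}.ii. \hfill$\square$

\end{document}
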